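# Tractable Losses for Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a density ratio with a binary classifier involves two choices: a Bregman divergence with generator $\phi$, which measures the error, and a model $g\circ f$ with link $g$ and score $f$. The resulting loss is convex only for special pairs $(\phi,g)$. The usual remedy replaces $g$ by a canonical link, but this also replaces the model. For the linear model, no error measure that prioritizes large density ratio values has a convex loss.

In this work, we determine which prescribed pairs can be learned in polynomial time, up to a borderline case. The threshold lies at two derivatives of $\phi'\circ g$. If this function is twice continuously differentiable, one fixed polynomial makes the problem convex without approximation error. A polynomial-time estimator that does not know the link then matches the best model up to the optimal term $O(n^{-1/2})$, for arbitrary distributions. If $\phi'\circ g$ lacks Hölder smoothness of some order below two, no polynomial-time estimator matches the best model, assuming standard lattice hardness. For statistical query algorithms this holds unconditionally. As a consequence, single-index models with an unknown $C^2$ activation of positive slope are agnostically learnable to error $\mathrm{OPT}+\epsilon$ in polynomial time.

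## 1 Introduction

Many methods estimate the density ratio $\beta=\frac{dP}{dQ}$ by training a classifier to separate observations of $P$ from observations of $Q$. The excess risk of the classifier is, up to a factor, a Bregman divergence

$$B_\phi(\beta,\widehat\beta)=\mathbb E_{x\sim Q}\big[d_\phi(\beta(x),\widehat\beta(x))\big],\qquad d_\phi(r,r')=\phi(r)-\phi(r')-\phi'(r')(r-r'),\tag{1}$$

see Sugiyama et al. (2012) and Menon & Ong (2016). Zellinger (2025) proposed to prescribe this error measure and derive the loss from it. In particular, an increasing weight $\phi''$ emphasizes the large ratios that matter in importance weighting.

The error measure is not the only thing one wants to prescribe. The estimate is compared with a model $\{g\circ f: f\in\mathcal F\}$, for instance a linear or log-linear one. Zellinger (2025) obtains convex losses by taking $g=(\phi')^{-1}$, so each error measure comes with its own model. If the model is kept fixed, the loss is typically non-convex. We ask whether one can prescribe both and still compute the estimator efficiently.

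Our answer uses the slack in the known convexity condition. For each $\phi$, the links with a convex loss form a set with nonempty $C^2$ interior. When $\phi'\circ g$ is $C^2$, we can therefore write $g=\widetilde g\circ q$ *exactly*, where $\widetilde g$ has a convex loss and $q$ is a polynomial. The polynomial is then absorbed into the kernel. Its degree does not depend on the accuracy, the dimension or the distributions. Algorithm 1 uses only its existence.

> **Algorithm 1: Density ratio estimation without choosing a link**
>
> **Setup:** Generator $\phi$, range $[a,b]$, kernel $k$ with $k(x,x)\le1$, and $K:=1/(2-k)$.
>
> **Input:** Observations $(x_i,\bar y_i)_{i=1}^n$, with $\bar y_i=1$ if $x_i$ comes from $P$ and $\bar y_i=0$ if it comes from $Q$.
>
> **Step 1:** For $i=1,\dots,n$, set
> $$S_i(p,x):=\sum_{j<i}(\bar y_j-\widehat p_j)\,(1+\min\{p,\widehat p_j\})\,K(x,x_j).$$
> Let $p_i(x)$ be the least $p\in[0,1]$ with $S_i(p,x)\le0$, or $1$ if there is none. Put $\widehat p_i:=p_i(x_i)$.
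>
> **Step 2:** Let $\widehat\beta_i$ be $p_i/(1-p_i)$ clipped to $[a,b]$, and return
> $$\widehat\beta:=(\phi')^{-1}\Big(\frac1n\sum_{i=1}^n\phi'(\widehat\beta_i)\Big).\tag{2}$$

We make three contributions.

- **Characterization (Section 4).** We locate the threshold for polynomial-time learning at smoothness two of $\phi'\circ g$. The lower bound applies to every individual pair below the threshold.
- **Loss functions (Section 4).** We construct a strongly convex loss that retains any prescribed smooth model. Leaving the model class is necessary: minimizing within it is NP-hard unless the original loss is convex or quadratic.
- **Sample complexity (Section 5).** We prove fast rates without self-concordance. They cover the error measures with polynomial and exponential weights, for which Zellinger (2025) left sample complexity open.

## 2 Related Work

Buja et al. (2005) and Reid & Williamson (2010) characterize convex composite losses, and Zellinger (2025, Corollary 1) expresses the condition through $(\phi,g)$. Kamalaruban et al. (2015) change the link to obtain exp-concavity. In these works, a new link on the same score class gives a new model. Mismatched pairs can have exponentially many local minima (Auer et al., 1995), and training a sigmoid neuron is NP-hard (Šíma, 2002).

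**Example 1.** Consider learning $\sigma(\langle w,x\rangle)$ under arbitrary distributions on the unit ball, and let $\mathrm{OPT}$ be the risk of the best model. The closest guarantees known to us are the following.

- Shalev-Shwartz et al. (2011) approximate $\sigma$ uniformly by a polynomial and use the kernel $K$ above. They reach $\mathrm{OPT}+\epsilon$ in time $\exp(O(L\log(L/\epsilon)))$ for a sigmoid of slope $L$. Goel et al. (2017) obtain $2^{O(1/\epsilon)}$ for the ReLU. With finitely many derivatives, this technique needs a degree that grows as a power of $1/\epsilon$, and its cost is superpolynomial.
- Frei et al. (2020) and Gollakota et al. (2023) reach square loss $O(\mathrm{OPT})+\epsilon$ in polynomial time for a known bi-Lipschitz $\sigma$. The latter also reach $O(\sqrt{\mathrm{OPT}})+\epsilon$ for an unknown monotone Lipschitz $\sigma$.
- Gopalan et al. (2023) and Hu et al. (2024) compete with many links at once, but evaluate each link in its own matching loss.

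We borrow the kernel from the first line of work. Step 1 of Algorithm 1 is the K29 forecaster (Vovk et al., 2005; Vovk, 2007).

Lower bounds under Gaussian inputs are known for statistical queries (Diakonikolas et al., 2021) and under lattice assumptions (Song et al., 2021; Diakonikolas et al., 2023). We adopt their hidden directions and periodic labels. Placing these in shrinking windows of the score axis lets us deduce smoothness from the existence of an algorithm.

Zellinger et al. (2023) prove rates for density ratio estimation with self-concordant convex losses. Our fast rates use the online Newton step (Hazan et al., 2007) with the projections of Luo et al. (2016) and Calandriello et al. (2017).

## 3 Notation and Problem

Let $P\ll Q$ be probability measures on $\mathcal X$. Let $\rho$ be the law of $(x,y)$, where $y$ is a uniform sign, $x\sim P$ if $y=1$, and $x\sim Q$ otherwise. Write $\bar y:=(1+y)/2$.

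**Assumption 1** (Zellinger et al., 2023). The observations $(x_i,y_i)_{i=1}^n$ are independent with law $\rho$.

Let $\mathcal F$ be the unit ball of a separable reproducing kernel Hilbert space (RKHS) with measurable kernel $k$ and $k(x,x)\le1$. Fix $0\le a<1<b<\infty$, a strictly convex $\phi\in C^1[a,b]$, and an increasing bijection $g:[-1,1]\to[a,b]$. Norm bounds and offsets are absorbed into $g$. Our central object is

$$\psi:=\phi'\circ g,$$

which is affine exactly when the link is canonical up to rescaling.

**Assumption 2.** The functions $g$ and $\psi$ are locally Lipschitz on $(-1,1)$, and all their difference quotients are at least some $c_0>0$.

Both assumptions hold throughout. We do not assume that $\beta$ is bounded or belongs to the model.

The loss of a ratio $r$ and the loss of a score $t$ are

$$L(1,r):=-\phi'(r),\qquad L(-1,r):=r\phi'(r)-\phi(r),\qquad \ell_y(t):=L(y,g(t)).$$

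Up to additive constants, $\ell_y$ is the loss that Zellinger (2025, Theorem 1) assigns to $(\phi,g)$. For $\widehat\beta:\mathcal X\to[a,b]$, put $\mathcal R(\widehat\beta):=\mathbb E_\rho L(y,\widehat\beta(x))$ and

$$\mathcal E(\widehat\beta):=2\Big(\mathcal R(\widehat\beta)-\inf_{f\in\mathcal F}\mathcal R(g\circ f)\Big).$$

Whenever Eq. 1 is defined and finite, $B_\phi(\beta,\widehat\beta)=2\mathcal R(\widehat\beta)+\mathbb E_Q\phi(\beta)$. Hence $\mathcal E$ is the Bregman error in excess of that of the best model.

For complexity statements, let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $k(x,x')=\langle x,x'\rangle$. We call $(\phi,g)$ **tractable** if some algorithm, for all $P\ll Q$, returns $\widehat\beta$ with $\mathcal E(\widehat\beta)\le\epsilon$ with probability at least $2/3$. Training and evaluation must take time polynomial in $d$, $1/\epsilon$ and the bit length of an observation. We allow polynomial advice depending on these parameters and on $(\phi,g)$. This strengthens the lower bounds and avoids computability assumptions on $\phi$ and $g$. We study the following question:

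<p align="center"><i>Which pairs of an error measure and a link are tractable?</i></p>

One of our lower bounds uses continuous learning with errors (CLWE).

**Assumption 3.** Let $\gamma_m\in[m,m^3]$, and let $v$ be a hidden uniform unit vector in $\mathbb R^m$. Consider independent samples $(\xi,\vartheta)$ with $\xi\sim N(0,I_m)$ and either

- $\vartheta=\gamma_m\langle v,\xi\rangle+e \bmod 2\pi$, with independent $e\sim N(0,1)$, or
- $\vartheta$ uniform on $[0,2\pi)$ and independent of $\xi$.

No family of polynomial-size circuits distinguishes the two cases with constant advantage for infinitely many $m$.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. In their normalization, the frequency is $\gamma_m/\sqrt{2\pi}$, which exceeds their threshold $2\sqrt m$ for large $m$, and the noise width is $1/\sqrt{2\pi}$.

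## 4 Characterization of Tractable Losses

**Theorem 1.**

**(a)** *If $\psi\in C^2[-1,1]$, then $(\phi,g)$ is tractable. More precisely, there is $C=C(\phi,g)$ such that, for every kernel $k$ and all $P\ll Q$, Algorithm 1 satisfies*

$$\mathcal E(\widehat\beta)\le C\sqrt{\frac{\log(2/\delta)}{n}}$$

*with probability at least $1-\delta$. Training and each prediction take $O(n^2)$ arithmetic operations and function evaluations. No estimator has worst-case expected error $o(n^{-1/2})$ uniformly in the dimension.*

**(b)** *Under Assumption 3, if $(\phi,g)$ is tractable, then $\psi'$ exists on $(-1,1)$ and is locally Hölder continuous of every order less than one.*

**(c)** *Suppose that error $\epsilon$ can be reached with $\mathrm{poly}(d/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(d/\epsilon)$. Then, unconditionally, $\psi'$ exists on $(-1,1)$ and has modulus of continuity $O(h\log(1/h))$ on compact subintervals.*

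A statistical query asks for the $\rho$-expectation of a function bounded by one, up to the given tolerance (Kearns, 1998). The proofs are in Subsections B.2 and B.4–B.6.

Part (a) rests on the following construction. Let $\kappa>0$ be such that $e^{-\kappa t}g(t)$ is nondecreasing. The choice $\kappa=c_0/b$ always works.

**Theorem 2.** *Let $\psi\in C^2[-1,1]$. There is a polynomial $q$ with $q(\pm1)=\pm1$ and $q'>0$ on $[-1,1]$ such that, for $\widetilde g:=g\circ q^{-1}$:*

1. *Both losses $\widetilde\ell_y(u):=L(y,\widetilde g(u))$ are continuously differentiable and strongly convex on $[-1,1]$.*
2. *Every $f\in\mathcal F$ satisfies $g\circ f=\widetilde g\circ(q\circ f)$. With $D:=\deg q$, the function $q\circ f$ has squared norm at most $A^2:=2\cdot10^D$ in the RKHS of $K_D:=\sum_{j=0}^D2^{-j-1}k^j$, and also in that of $K$.*

*If a polynomial of degree $D_0$ approximates $\psi''/\psi'$ uniformly within $\kappa/8$, one can take*

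$$D\le1+(D_0+1)\big\lceil16\Lambda^2/\kappa\big\rceil,\qquad \Lambda:=\|\psi''/\psi'\|_\infty+\kappa .$$

**Remark 1 (on novelty).** The convexity condition, the kernel and the online algorithms are known. The new step is to approximate $\psi''/\psi'$ to a *fixed* accuracy and let the curvature of the loss absorb the remainder. Earlier kernel methods approximate the activation to accuracy $\epsilon$ and pay for the remainder in the risk.

**Remark 2 (on sharpness).** Our bound on $C$ is exponential in $D$. Under Assumption 3, it cannot be polynomial in $\|\psi'''\|_\infty$, since smoothing a kink at scale $\epsilon$ would then contradict part (b). Moreover, for every $c$ there is a pair with Lipschitz $\psi'$ that cannot be learned with $(d/\epsilon)^c$ statistical queries of tolerance $(d/\epsilon)^{-c}$; see Subsection B.6.

The proof of the upper bound needs neither balanced nor binary labels. It therefore also applies to the setting of Example 1.

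**Corollary 1.** *There is one polynomial-time estimator $\widehat p$ with the following property. For every distribution of $(X,Y)$ with $\|X\|\le1$ and $Y\in[0,1]$, and every $C^2$ function $\sigma:[-1,1]\to[0,1]$ with $\sigma'>0$,*

$$\mathbb E\big(Y-\widehat p(X)\big)^2\le\min_{\|w\|\le1}\mathbb E\big(Y-\sigma(\langle w,X\rangle)\big)^2+\frac{C_\sigma}{\sqrt n}.$$

*The left expectation includes the sample, and $C_\sigma$ depends only on $\sigma$.*

These estimators are not themselves of the form $g\circ f$. The next theorem shows that this is unavoidable.

**Theorem 3.** *Let $g,\psi\in C^4[-1,1]$ and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then $(\phi,g)$ is tractable by an algorithm that outputs a vector $w$ with $\|w\|\le1$, representing $g(\langle w,\cdot\rangle)$, if and only if $\ell_1$ and $\ell_{-1}$ are both convex or are both polynomials of degree at most two.*

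## 5 Loss Functions for Large Density Ratios in a Fixed Model

Let the link be affine, as in least-squares importance fitting (Kanamori et al., 2009). Then $\psi'$ is a rescaled copy of the weight $\phi''$, and Section 4 gives three conclusions.

- Every positive $C^1$ weight is tractable.
- For every smooth, positive, strictly increasing weight, minimization within the model is NP-hard. Indeed, $\ell_1'=-\psi'$ is decreasing, and $\psi'$ and $\ell_{-1}'=g\psi'$ cannot both be affine.
- A step weight $\phi''(r)=1+\mathbf 1\{r>r_0\}$ with $a<r_0<b$ is intractable under Assumption 3. With its canonical link, the same weight is tractable.

**Example 2.** Take the exponential weight $\phi''(r)=e^{2r}$ on $[0,b]$. Choose an integer $N\ge b^2+2b$ and put $\gamma:=N/2-b$. In the variable $u=(r+\gamma)^{N+1}$, the losses

$$\widetilde\ell_1(u)=-\tfrac12e^{2r},\qquad \widetilde\ell_{-1}(u)=\tfrac14(2r-1)e^{2r},\qquad r=u^{1/(N+1)}-\gamma,$$

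are convex. Their derivatives are $-\omega$ and $r\omega$, with $\omega=e^{2r}(r+\gamma)^{-N}/(N+1)$, and

$$-\frac{d}{dr}\log\omega=\frac{2(b-r)}{r+\gamma}\in\Big[0,\frac1r\Big].$$

Thus a polynomial kernel of degree $N+1$ represents the linear model exactly.

Strong convexity also gives rates faster than $n^{-1/2}$. Let $\mu$ be the strong convexity constant in Theorem 2, and put $G:=\max_y\|\widetilde\ell_y'\|_\infty$.

**Theorem 4.** *Let $\psi\in C^2[-1,1]$, and let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $K_D$ with respect to $(P+Q)/2$. For each $\lambda>0$, the polynomial-time estimator of Subsection B.3 satisfies*

$$\mathbb E\,\mathcal E(\widehat\beta)\le\frac1n\Big[\lambda A^2+\frac{G^2}{\mu}\sum_j\log\Big(1+\frac{n\mu\sigma_j}{\lambda}\Big)\Big].$$

*If $\sigma_j=O(j^{-\nu})$ with $\nu>1$, the choice $\lambda=n^{1/(\nu+1)}$ gives $O(n^{-\nu/(\nu+1)})$.*

Theorems 1(a) and 4 apply to the weights $r^j$ and $e^{2r}$ with their canonical links on $[0,b]$, since $\psi$ is then affine.

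For example, let $k$ be a Matérn kernel of Sobolev order $s>d/2$. Its spectral density satisfies $\widehat k*\widehat k\le C\widehat k$, so the RKHS of each $k^j$, $j\ge1$, embeds in that of $k$. For bounded densities on a cube, this gives $\sigma_j=O(j^{-2s/d})$ and the classical rate $n^{-2s/(2s+d)}$, even under misspecification.

## 6 Conclusion and Future Work

Convexity essentially decides whether the best member of a density ratio model can be found efficiently. Whether its error can be matched efficiently depends on a much weaker property, the smoothness of $\phi'\circ g$. Smooth error measures and smooth links can therefore be chosen independently.

Three questions remain. We do not classify the borderline pairs for which $\psi$ has every Hölder order below two but is not $C^2$ on the closed interval. We do not determine the best constant in Theorem 1(a). Finally, our rates concern averaged online estimators and models of bounded range, so they do not cover the unconstrained regularized minimizer used in the experiments of Zellinger (2025).

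# Appendix

Constants $c,C>0$ may change between occurrences.

## A Auxiliaries

### A.1 Increments of the Losses

Put $\Delta(s,t):=d_\phi(g(s),g(t))$. The identity $d_\phi(r,r')=\phi(r)+rL(1,r')+L(-1,r')$ gives

$$\ell_1(t)-\ell_1(s)=-(\psi(t)-\psi(s)),\qquad \ell_{-1}(t)-\ell_{-1}(s)=g(s)(\psi(t)-\psi(s))+\Delta(s,t).\tag{3}$$

Thus, if $y=1$ has probability $p=g(s)/(1+g(s))$, the expected loss of $t$ exceeds that of $s$ by $(1-p)\Delta(s,t)$.

From $d_\phi(r,r')=\int_r^{r'}(\phi'(r')-\phi'(u))\,du$ we obtain

$$\tfrac14c_0^2(t-s)^2\le\Delta(s,t)\le(g(t)-g(s))(\psi(t)-\psi(s)).\tag{4}$$

For the lower bound, integrate only between $g(s)$ and $g((s+t)/2)$. By Eqs. 3 and 4, $\ell_1'=-\psi'$ and $\ell_{-1}'=g\psi'$ wherever $\psi$ is differentiable.

### A.2 From Regret to Bregman Error

The next lemma is the standard online-to-batch conversion (Cesa-Bianchi et al., 2004).

**Lemma 1.** *Let $\widehat\beta_i:\mathcal X\to[a,b]$ depend only on the first $i-1$ observations. Suppose that a random variable $U$ satisfies*

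$$\sum_{i=1}^n\big[L(y_i,\widehat\beta_i(x_i))-\ell_{y_i}(f(x_i))\big]\le U\qquad\text{for all }f\in\mathcal F.$$

*Then the estimator in Eq. 2 has $\mathbb E\,\mathcal E(\widehat\beta)\le2\,\mathbb EU/n$. With probability at least $1-\delta$, it has $\mathcal E(\widehat\beta)\le2U/n+C\sqrt{\log(2/\delta)/n}$.*

*Proof.* As functions of $v=\phi'(r)$, the two losses are $-v$ and $\max_{r'\in[a,b]}(r'v-\phi(r'))$. Both are convex, so $\mathcal R(\widehat\beta)\le\frac1n\sum_i\mathcal R(\widehat\beta_i)$.

For fixed $f$, the $i$-th summand is bounded and has conditional expectation $\mathcal R(\widehat\beta_i)-\mathcal R(g\circ f)$. Taking expectations gives the first claim. For the second, apply Azuma's inequality with an $f$ whose risk is within $1/n$ of the infimum. ∎

### A.3 Smoothness from Local Averages

Extend $\psi$ continuously to $\mathbb R$ by constants. Let $\mathcal T_R$ be the set of $\eta\in C_c^\infty(-1,1)$ with $\int u^j\eta(u)\,du=0$ for $0\le j<R$. Write

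$$I_\eta(t,h):=\int\psi(t+hu)\,\eta(u)\,du .$$

The following is a classical Littlewood–Paley argument.

**Lemma 2.** *Let $J\subset(-1,1)$ be a compact interval, $1<s\le2$, and $h_j=h_0\varrho^j$ with $0<\varrho<1$. Suppose that, for some $R\ge1$ and every $\eta\in\mathcal T_R$,*

$$\sup_{t\in J}|I_\eta(t,h_j)|=O(h_j^s).$$

*Then $\psi\in C^1(J)$. The modulus of continuity of $\psi'$ is $O(h^{s-1})$ if $s<2$, and $O(h\log(1/h))$ if $s=2$.*

*Proof.* Choose $\eta_1\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,R-1$. The smooth functions $\psi_j:=I_{\eta_1}(\cdot,h_j)$ converge uniformly to $\psi$. Moreover, $\psi_{j+1}-\psi_j=I_\eta(\cdot,h_j)$ for $\eta(u):=\varrho^{-1}\eta_1(u/\varrho)-\eta_1(u)$.

The functions $\eta,\eta',\eta''$ lie in $\mathcal T_R$, and $\partial_t^iI_\eta(t,h)=(-h)^{-i}I_{\eta^{(i)}}(t,h)$. Hence the $i$-th derivative of $\psi_{j+1}-\psi_j$ is $O(h_j^{s-i})$ on $J$ for $i\le2$. The first derivatives are summable, so $\psi\in C^1(J)$, and

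$$|\psi'(t)-\psi'(t')|\le C|t-t'|+C\sum_j\min\{h_j^{s-1},\,|t-t'|\,h_j^{s-2}\}.$$

Splitting the sum at $h_j=|t-t'|$ proves the claim. ∎

## B Proofs of Novel Results

### B.1 Convex Losses for a Prescribed Model

*Proof of Theorem 2.* The function $\psi''/\psi'$ is continuous because $\psi'\ge c_0$. By Weierstrass' theorem, there is a polynomial $V$ of some degree at most $D_0+1$ with

$$V(0)=0,\qquad \Big\|V'-\frac{\psi''}{\psi'}-\frac\kappa2\Big\|_\infty\le\frac\kappa8 .$$

Then $|V|,|V'|\le\Lambda$ on $[-1,1]$. Put $N:=\lceil16\Lambda^2/\kappa\rceil$, so that $N\ge16\Lambda$. Let $q'$ be a positive multiple of $(1+V/N)^N$. Choose the multiple and the constant of integration so that $q(\pm1)=\pm1$. This gives the stated degree, and

$$\Big|\frac{q''}{q'}-V'\Big|=\frac{|V'V|/N}{1+V/N}\le\frac{2\Lambda^2}{N}\le\frac\kappa8 .$$

The positive $C^1$ function $\omega:=\psi'/q'$ therefore satisfies

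$$\frac\kappa4\le-\frac{\omega'}{\omega}\le\frac{3\kappa}4 .\tag{5}$$

By Subsection A.1,

$$\widetilde\ell_1'(q(t))=-\omega(t),\qquad \widetilde\ell_{-1}'(q(t))=g(t)\,\omega(t).\tag{6}$$

Almost everywhere, $g'\ge\max\{c_0,\kappa g\}$. Together with Eq. 5, this yields

$$(-\omega)'\ge\tfrac14\kappa\omega,\qquad (g\omega)'\ge\big(g'-\tfrac34\kappa g\big)\omega\ge\tfrac14c_0\omega .$$

Both functions in Eq. 6 are continuous on $[-1,1]$ and locally Lipschitz in its interior. Integrating shows that both losses are strongly convex with

$$\mu=\frac{\min\{\kappa,c_0\}\,\min\omega}{4\max q'}.$$

For the second claim, write $q(t)=\sum_jq_jt^j$. By the product rule for kernels, $f^j$ has norm at most one in the RKHS of $k^j$. By the sum rule, $q\circ f$ has squared norm at most $\sum_j2^{j+1}q_j^2$ for both $K_D$ and $K=\sum_{j\ge0}2^{-j-1}k^j$ (Aronszajn, 1950).

Since $|q|\le1$ on $[-1,1]$, Bernstein's growth lemma gives $|q(z)|\le(|z|+\sqrt{|z|^2+1})^D$ for complex $z$. Parseval's identity on $|z|=\sqrt2$ then gives

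$$\sum_j2^jq_j^2\le(\sqrt2+\sqrt3)^{2D}\le10^D.\qquad∎$$

### B.2 Analysis of Algorithm 1

*Proof of the upper bound in Theorem 1(a).* Take $q$ and $\omega$ from Subsection B.1. For $p\in[0,1]$, let $r(p)$ be $p/(1-p)$ clipped to $[a,b]$. Put

$$s(p):=g^{-1}(r(p)),\qquad \widetilde p:=\frac{r(p)}{1+r(p)},\qquad T(p,t):=(1+r(p))\,\omega(s(p))\,\big(q(t)-q(s(p))\big).$$

Convexity of $\widetilde\ell_y$ and Eq. 6 give $L(y,r(p))-\ell_y(t)\le(\bar y-\widetilde p)\,T(p,t)$.

If $p>\widetilde p$, then $s(p)=1$ and $T\le0$. If $p<\widetilde p$, then $s(p)=-1$ and $T\ge0$. In all cases $(p-\widetilde p)T\le0$, and hence

$$L(y,r(p))-\ell_y(t)\le(\bar y-p)\,T(p,t).\tag{7}$$

Let $\mathcal G$ be the RKHS of $(1+\min\{p,p'\})K(x,x')$. The RKHS of the first factor has squared norm $u(0)^2+\int_0^1u'^2$, so it contains all Lipschitz functions. We have

$$T_f(p,x):=T(p,f(x))=T_1(p)\,q(f(x))-T_2(p).$$

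Here $T_1,T_2$ depend only on $(\phi,g)$, and they are Lipschitz because $r$, $g^{-1}$, $\omega$ and $q$ are. By Theorem 2,

$$\|T_f\|_{\mathcal G}\le A\|T_1\|+\sqrt2\,\|T_2\|=:C_1\qquad\text{for all }f\in\mathcal F.$$

The function $S_i(\cdot,x_i)$ is continuous. So either $S_i(\widehat p_i,x_i)=0$, or this value is negative and $\widehat p_i=0$, or it is positive and $\widehat p_i=1$. In each case

$$(\bar y_i-\widehat p_i)\,S_i(\widehat p_i,x_i)\le0.\tag{8}$$

The kernel of $\mathcal G$ is at most $2$ on the diagonal. Expanding the square gives $\|S_{i+1}\|_{\mathcal G}^2\le\|S_i\|_{\mathcal G}^2+2$. By Eq. 7 and the reproducing property,

$$\sum_{i=1}^n\big[L(y_i,\widehat\beta_i(x_i))-\ell_{y_i}(f(x_i))\big]\le\langle S_{n+1},T_f\rangle_{\mathcal G}\le C_1\sqrt{2n}.$$

Lemma 1 gives the error bound.

Each $S_i(\cdot,x)$ is piecewise linear with knots $\widehat p_j$. Once the knots are sorted, $p_i(x)$ costs $O(n)$ operations. Finite precision suffices: replacing $0$ by $1$ in Eq. 8 changes only the constant, and Eq. 2 can be evaluated from a table of $\phi'$ because the losses are Lipschitz in $\phi'(r)$. ∎

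*Proof of Corollary 1.* Rescale $Y$ and $\sigma$ by the affine map from $[0,1]$ onto $[1/3,2/3]$. Extend $\sigma$ to a $C^2$ bijection $[-2,2]\to[1/4,3/4]$ with positive derivative. Put

$$[a,b]=[1/3,3],\qquad \phi(r)=-\frac r{1+r},\qquad g(t)=\frac{\sigma(2t)}{1-\sigma(2t)}.$$

For $p=r/(1+r)$, we have $YL(1,r)+(1-Y)L(-1,r)=(Y-p)^2+Y(1-Y)$. Averaging Eq. 7 over the two labels extends it to $\bar y=Y\in[0,1]$. Eq. 8 and Lemma 1 hold for such labels as well.

Return $\widehat\beta/(1+\widehat\beta)$, rescaled back, and compare with $f=\langle w/2,\cdot\rangle$. The algorithm does not depend on $\sigma$. ∎

### B.3 Fast Rates

*Proof of Theorem 4.* Work in the RKHS of $K_D$. Put $z_i:=K_D(x_i,\cdot)$, $F_1:=0$, $H_0:=\lambda I$ and $H_i:=H_{i-1}+\mu\,z_i\otimes z_i$.

Let $\widetilde F_i$ be the projection of $F_i$ onto $\{F:|F(x_i)|\le1\}$ in the norm induced by $H_{i-1}$. Then $u_i:=\widetilde F_i(x_i)$ is $F_i(x_i)$ clipped to $[-1,1]$. Set

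$$F_{i+1}:=\widetilde F_i-\widetilde\ell_{y_i}'(u_i)\,H_i^{-1}z_i,\qquad \widehat\beta_i:=\widetilde g\circ\operatorname{clip}_{[-1,1]}\circ F_i,$$

and average by Eq. 2. All computations take place in the span of $z_1,\dots,z_n$.

Fix $F=q\circ f$ with $f\in\mathcal F$, and put $u_i^*:=F(x_i)\in[-1,1]$. The projection does not increase the distance to $F$, so

$$\|F_{i+1}-F\|_{H_i}^2\le\|F_i-F\|_{H_{i-1}}^2+\mu(u_i-u_i^*)^2-2\widetilde\ell_{y_i}'(u_i)(u_i-u_i^*)+G^2\langle z_i,H_i^{-1}z_i\rangle .$$

By strong convexity, the two middle terms sum to at most $-2[\widetilde\ell_{y_i}(u_i)-\widetilde\ell_{y_i}(u_i^*)]$. The rank-one determinant formula gives

$$\mu\langle z_i,H_i^{-1}z_i\rangle=1-\frac{\det(H_{i-1}/\lambda)}{\det(H_i/\lambda)}\le\log\frac{\det(H_i/\lambda)}{\det(H_{i-1}/\lambda)}.$$

Summing over $i$ shows that Lemma 1 applies with $2U=\lambda A^2+\frac{G^2}\mu\log\det(H_n/\lambda)$. Hadamard's inequality in an eigenbasis of $\mathbb E[z_1\otimes z_1]$, followed by Jensen's inequality, yields

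$$\mathbb E\log\det(H_n/\lambda)\le\sum_j\log(1+n\mu\sigma_j/\lambda).$$

If $\sigma_j=O(j^{-\nu})$, comparison with an integral bounds this sum by $C(n/\lambda)^{1/\nu}$. ∎

### B.4 Localized Instances

All lower bounds use the same geometry. Choose rational $\alpha,\theta>0$ with $\alpha^2+\theta^2=1$ and $g(-\alpha^2)<1<g(\alpha^2)$. Such $\alpha$ can be arbitrarily close to one. Put $J:=[-\alpha^2,\alpha^2]$.

For $t\in J$ and $\|z\|,\|v\|\le1$, the vectors $x(t,z):=(t/\alpha,\theta z)$ and $w(v):=(\alpha,\theta v)$ lie in the unit ball, and

$$\langle w(v),x(t,z)\rangle=t+\theta^2\langle v,z\rangle.\tag{9}$$

*Proof of the lower bound in Theorem 1(a).* Let $t_*:=g^{-1}(1)$, $m:=\lceil\sqrt n\rceil$ and $\delta:=c/\sqrt m$ with $c$ small. Let $Q$ be uniform on the points $x(t_*,e_j)$, $j\le2m$. For $\sigma\in\{\pm1\}^m$, let $\beta_\sigma$ equal $1+\sigma_j\delta$ at point $2j-1$ and $1-\sigma_j\delta$ at point $2j$. Since $g^{-1}$ is Lipschitz, Eq. 9 shows that every $\beta_\sigma$ belongs to the model.

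Suppose that $\sigma_j(\widehat\beta-1)\le0$ at point $2j-1$. By Eq. 4 and the local Lipschitz property of $g$, this point contributes at least $c'\delta^2/m$ to $\mathcal E$. Flipping $\sigma_j$ changes the law of the sample by a Kullback–Leibler divergence $O(n\delta^2/m)=O(c^2)$. Assouad's lemma gives $\max_\sigma\mathbb E\,\mathcal E\ge c''/\sqrt n$. ∎

For the computational bounds, write $p(t):=g(t)/(1+g(t))$ and $p_\pm:=p(\pm\alpha^2)$. The *anchors* $\rho_\pm$ are the distributions with $x=x(\pm\alpha^2,0)$ and $\mathbb P(y=1)=p_\pm$. Fix $\delta_0>0$ with $[p_--\delta_0,\,p_++\delta_0]\subset[p(-1),p(1)]$.

Let $t_0\in J$, and let $(z,\zeta)$ be a random pair with $\|z\|\le1/2$, $|\zeta|\le1$ and $\mathbb E\zeta=0$. Define a distribution $\rho[z,\zeta]$ as follows.

- With probability $\nu$, take $x=x(t_0,z)$, and take $y=1$ with probability $p(t_0)+\delta_0\zeta$.
- Otherwise, sample from $\rho_-$ if $p(t_0)\ge1/2$, and from $\rho_+$ if $p(t_0)<1/2$.

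Choose $\nu$ so that the labels are balanced. Then $\nu\ge\nu_0:=\min_\pm|p_\pm-1/2|$, and the instance has a density ratio in $[a,b]$. Let $\mathcal R_0$ be the expected loss of using the score $t_0$ on the first component and the score $\pm\alpha^2$ on the anchor. It does not depend on the law of $(z,\zeta)$.

**Lemma 3.** *There is $M=M(\phi,g,\alpha)$ such that, under $\rho[z,\zeta]$:*

1. *If $\zeta$ is independent of $z$, every estimator has risk at least $\mathcal R_0$.*
2. *Let $v$ be a unit vector and $t:=t_0+\theta^2\langle v,z\rangle$. If $\mathbb E(t-t_0)^2\le2\tau^2$ and $\mathbb E[\zeta\psi(t)]\ge M\tau^2$, then the model with parameter $w(v)$ has risk at most $\mathcal R_0-\tau^2$.*

*Proof.* The first claim follows from Subsection A.1, applied to each component.

For the second, $w(v)$ gives the anchor its score $\pm\alpha^2$. By Eq. 3 and $\mathbb E\zeta=0$, its risk minus $\mathcal R_0$ equals

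$$\nu\,\mathbb E\big[(1-p(t_0)-\delta_0\zeta)\,\Delta(t_0,t)-\delta_0(1+g(t_0))\,\zeta\,\psi(t)\big].$$

We have $|t|\le1-\theta^2/2$. Let $\Lambda_0$ be a Lipschitz constant of $g$ and $\psi$ on this interval. By Eq. 4, the display is at most $\nu(2\Lambda_0^2-\delta_0M)\tau^2$. Take $M:=(2\Lambda_0^2+1/\nu_0)/\delta_0$. ∎

### B.5 Tractability Implies Smoothness

*Proof of Theorem 1(b).* Fix an integer $N\ge5$ and put $\tau:=m^{-N}$. For $Z\sim N(0,1)$, define

$$W_m(t_0,\gamma):=\mathbb E\big[\psi(t_0+\tau Z)\,e^{i\gamma Z}\big].$$

**Step 1.** We show that, for all large $m$,

$$|W_m(t_0,\gamma)|\le8M\tau^2\qquad\text{for all }t_0\in J\text{ and }m\le|\gamma|\le m^3.\tag{10}$$

Otherwise, for infinitely many $m$ there are $t_0\in J$, $\gamma_m\in[m,m^3]$ and a phase $\vartheta_0$ with

$$\mathbb E\big[\psi(t_0+\tau Z)\cos(\gamma_mZ-\vartheta_0)\big]>8M\tau^2.$$

Given a sample $(\xi,\vartheta)$ from Assumption 3, put

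$$z:=\tau\theta^{-2}\,\xi\,\mathbf 1\{\|\xi\|\le m\},\qquad \zeta:=\tfrac12\big(\cos(\vartheta-\vartheta_0)-\bar c\big),$$

where $\bar c$ is the mean of the cosine. For large $m$, we have $\|z\|\le1/2$. The mean $\bar c$ is zero in the uniform case and $O(e^{-m^2/2})$ in the CLWE case. By using $\bar c=0$, we can thus sample $\rho[z,\zeta]$ within total variation $e^{-\Omega(m)}$ without knowing the case.

In the uniform case, every estimator has risk at least $\mathcal R_0$. In the CLWE case, $\mathbb E(t-t_0)^2\le\tau^2$, and averaging over the noise gives

$$\mathbb E[\zeta\psi(t)]\ge4e^{-1/2}M\tau^2-e^{-\Omega(m)}\ge2M\tau^2 .$$

By Lemma 3, the learner run with $\epsilon=\tau^2$ then returns risk at most $\mathcal R_0-\tau^2/2$ with probability at least $2/3$. Estimating this risk from $O(\tau^{-4})$ fresh samples distinguishes the two cases with constant advantage.

Since $N$ is fixed, the distinguisher has polynomial size. Its advice contains $t_0$, $\vartheta_0$ and the sampling probabilities, to $m$ bits. Rounding these and $z$ causes errors $e^{-\Omega(m)}$, which the factors of two above absorb. The losses $L(\pm1,\cdot)$ are bounded and monotone, so a table with $O(\tau^{-2})$ thresholds evaluates them accurately enough. This contradicts Assumption 3 and proves Eq. 10.

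**Step 2.** Let $R:=2N+1$, $\eta\in\mathcal T_R$ and $h:=\tau/m^2$. Let $\mathsf n$ be the standard normal density, and put $\chi(u):=m^2\eta(m^2u)/\mathsf n(u)$. Fourier inversion gives

$$I_\eta(t_0,h)=\mathbb E\big[\psi(t_0+\tau Z)\chi(Z)\big]=\frac1{2\pi}\int\widehat\chi(\gamma)\,W_m(t_0,\gamma)\,d\gamma,$$

where

$$\widehat\chi(\gamma)=\sqrt{2\pi}\int\eta(u)\exp\Big(\frac{u^2}{2m^4}-\frac{i\gamma u}{m^2}\Big)du .$$

For $|\gamma|\le m$, the $R$-th derivative of the exponential is $O(m^{-R})$ on $[-1,1]$. Taylor's theorem and the vanishing moments then give $|\widehat\chi(\gamma)|\le Cm^{-R}$. For all $\gamma$, integration by parts gives $|\widehat\chi(\gamma)|\le C(1+|\gamma|/m^2)^{-R}$.

Split the integral at $|\gamma|=m$ and $|\gamma|=m^3$. Use Eq. 10 in the middle range and $|W_m|\le\|\psi\|_\infty$ elsewhere. Uniformly on $J$,

$$|I_\eta(t_0,h)|\le C\big(m^{1-R}+m^2\tau^2+m^{3-R}\big)\le Cm^{2-2N}=Ch^{s},\qquad s=\frac{2N-2}{N+2}.$$

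Apply Lemma 2 along $m=2^j$. Since $N$ can be arbitrarily large and $\alpha$ arbitrarily close to one, the claim follows. ∎

### B.6 Statistical Queries

*Proof of Theorem 1(c).* Let $d:=m+1$, $\tau:=\theta^2/(2\sqrt m)$ and $\epsilon:=\tau^2$. For some fixed $c\ge2$ and all large $m$, the learner makes at most $m^c$ queries of tolerance at least $m^{-c}$. Fix an integer $R>3c$ and a nonzero $\eta\in\mathcal T_R$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$. For a unit vector $v$, put $z:=\xi/2$ and $Z:=\sqrt m\langle v,\xi\rangle$. Then $t=t_0+\tau Z$ and $\mathbb EZ^2=1$. For large $m$, the density $\mathsf n_m$ of $Z$ is bounded below on $[-1,1]$, uniformly in $m$. Hence there is $c_\eta>0$ such that

$$\zeta_v:=\pm c_\eta\,\eta(Z)/\mathsf n_m(Z)$$

is bounded by one. It has mean zero and, with the appropriate sign, $\mathbb E[\zeta_v\psi(t)]=c_\eta|I_\eta(t_0,\tau)|$. Suppose this is at least $M\tau^2$ for some $t_0\in J$.

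For any query, the expectations under $\rho[z,\zeta_v]$ and $\rho[z,0]$ differ by $\mathbb E[\zeta_vU(\xi)]$, where $|U|\le2$ and $U$ does not depend on $v$. By the Funk–Hecke formula, the map $U\mapsto(v\mapsto\mathbb E[\zeta_vU])$ multiplies spherical harmonics of degree $j$ by a scalar $\lambda_j$.

The vanishing moments give $\lambda_j=0$ for $j<R$. Let $N_j$ be the dimension of the harmonics of degree $j$. Parseval's identity gives $\sum_jN_j\lambda_j^2=\mathbb E\zeta_v^2\le1$. Since $N_j\ge N_R\ge\binom mR$ for $j\ge R$, a uniform $v$ satisfies

$$\mathbb E_v\big(\mathbb E[\zeta_vU]\big)^2\le4\Big/\binom mR .$$

Run the learner with exact answers from $\rho[z,0]$, and regard the normalized loss of its output as one more query. By Chebyshev's inequality, the probability that some query differs by more than $m^{-c}$ under $\rho[z,\zeta_v]$ is $O(m^{3c-R})=o(1)$.

So, for large $m$ and some $v$, two things hold together with probability greater than $1/2$. All answers are valid for $\rho[z,\zeta_v]$. By Lemma 3(1), the output has risk at least $\mathcal R_0-O(m^{-c})>\mathcal R_0-\tau^2/2$ under this distribution. Lemma 3(2) then gives $\mathcal E>\epsilon$, a contradiction.

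Therefore $\sup_J|I_\eta(\cdot,\tau)|\le M\tau^2/c_\eta$ for all large $m$. Apply Lemma 2 with $s=2$ along $m=4^j$, and let $\alpha\to1$. ∎

For the last claim of Remark 2, take $\phi(r)=r^2/2$ on $[0,2]$. Choose $g$ with a Lipschitz derivative in $[1/2,2]$, equal to $1+t$ for $|t|\ge1/4$ and to $1+t+\Lambda_1t|t|$ near zero. For fixed $\alpha\ge1/2$, the constant $M$ does not depend on $\Lambda_1$.

Given the query exponent, choose $R$ as above and $\eta\in\mathcal T_R$ with $\int u|u|\eta(u)\,du\ne0$. For small $\tau$,

$$I_\eta(0,\tau)=\Lambda_1\tau^2\int u|u|\,\eta(u)\,du .$$

For large $\Lambda_1$, this violates the bound just proved.

### B.7 Minimization within the Model

*Proof of Theorem 3.* If both losses are convex, projected stochastic gradient descent applies. If both are quadratic, estimate the coefficients of the risk and minimize the resulting quadratic over the ball. This takes polynomial time (Ye, 1992).

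Otherwise, some $\ell_y''$ is negative somewhere, and some $\ell_y'''$ is nonzero somewhere. Some $\ell_y''$ is also positive somewhere, since $g\ell_1''+\ell_{-1}''=g'\psi'>0$. Moreover, $\ell_1'$ never vanishes. Choose $\alpha$ so that $J$ contains rational points witnessing these facts.

**Step 1: cubic objectives.** A *gadget* is a sum $\Gamma(w)=\sum_ic_i\ell_{y_i}(\langle w,x_i\rangle)$ with $c_i\ge0$. We claim that each function $\pm\langle v,z\rangle^j$, with $1\le j\le3$ and $\|z\|\le1$, is uniformly within $\iota$ of $\Gamma(w(v))$ plus a constant. Here the gadget has size and total weight $\mathrm{poly}(1/\iota)$.

We use induction on $j$. Choose $y$ and $t$ with $\ell_y^{(j)}(t)\neq0$. By Eq. 9 and Taylor's theorem, the point $x(t,hz)$ with weight $h^{-j}$ contributes

$$\text{const}+\sum_{i=1}^{j}h^{i-j}\,\frac{\theta^{2i}\,\ell_y^{(i)}(t)}{i!}\,\langle v,z\rangle^i+O(h).$$

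Cancel the terms with $i<j$ using the induction hypothesis at accuracy $h^{j+1}$. For odd $j$, replacing $z$ by $-z$ reverses the sign. For $j=2$, both signs are available. This proves the claim.

Since $24v_1v_2v_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(v_1+\sigma v_2+\sigma'v_3)^3$, gadgets also approximate these monomials. Following Nesterov (2003), take a graph with $m$ vertices and clique number $\mathrm{cl}$, use one coordinate per vertex and per edge, and put

$$\Phi(v):=-\sum_{\text{edges }\{i,j\}}v_iv_jv_{ij}.$$

Cauchy–Schwarz in the edge coordinates and the theorem of Motzkin & Straus (1965) give

$$\min_{\|v\|\le1}\Phi(v)=-\sqrt{\tfrac2{27}\big(1-1/\mathrm{cl}\big)}.$$

For $\iota=c/m^2$ with $c$ small, knowing this minimum within $4\iota$ determines $\mathrm{cl}$. Let $\Gamma$ be a gadget approximating $\Phi$ within $\iota$. We may assume that each of its points carries both labels, by adding sufficiently small weights. Its total weight and Lipschitz constant are at most some $W=\mathrm{poly}(m)$ with $W\ge1$.

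**Step 2: a density ratio instance.** Give mass $\varpi c_i$ to $(x_i,y_i)$, and divide the remaining mass between the two anchors so that the labels are balanced. This is possible when $\varpi W$ is small, and it gives $P\ll Q$. By Subsection A.1, the risk of $w=(w_0,u)$ is

$$\text{const}+\Theta(w_0)+\varpi\,\Gamma(w),\qquad \Theta(\alpha)=0,\quad \Theta(w_0)\ge c(w_0-\alpha)^2 .$$

Suppose $w$ has error at most $\varpi\iota$. Then

$$\Gamma(w)\le\min_v\Gamma(w(v))+\iota,\qquad |w_0-\alpha|\le C\sqrt{\varpi W}.$$

Let $\widehat v$ be the projection of $u/\theta$ onto the unit ball. Since $\|u\|\le\sqrt{1-w_0^2}\le\theta+C|w_0-\alpha|$, we have $\|w-w(\widehat v)\|\le C\sqrt{\varpi W}$.

Choose an inverse polynomial $\varpi$ with $CW\sqrt{\varpi W}\le\iota$. Then $\Phi(\widehat v)\le\min\Phi+4\iota$. The points can be taken rational, and the probabilities need only polynomially many bits. A learner with output in the model would thus give polynomial-size circuits for the clique problem. ∎
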